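# Learning Beyond the Markov Equivalence Class from Hard Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery usually aims at a Markov equivalence class, on the grounds that faithfulness cannot tell its members apart. For hard interventions with latent confounders, Zhou, Elahi and Kocaoglu (2025) defined this class through the invariances of do-calculus and took its essential graph to be the most that any algorithm can learn. We show that, under their faithfulness assumption and positivity, this limit can be exceeded by almost the largest possible margin. Take any family of targets whose union is not itself a target, such as two single-variable interventions. We construct graphs in which a $1-o(1)$ fraction of all pairs of variables are joined by edges that are reversible within the class, yet *every* positive faithful tuple of distributions determines the direction of all these edges. We also prove a converse. For families closed under subsets, and for families of single-variable targets, the essential graph is the true limit exactly when the union of the targets is a target. For single-variable soft interventions with observational data, it is always the true limit.

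## 1 Introduction

A constraint-based learner reads graphical information from equalities in the data, and faithfulness lets it read inequalities as well. Graphs that imply the same equalities form an equivalence class. The edge marks shared by the class make up its essential graph, and an algorithm is called complete when it finds all of them (Zhang, 2008).

Zhou, Elahi and Kocaoglu (2025), henceforth ZEK, developed this approach for hard interventions with latent confounders. Their equalities are conditional independences within an experiment and invariances of conditional distributions between experiments. They give a sound algorithm under an assumption called h-faithfulness, and leave completeness open. In their Appendix B.5, they describe the essential graph as the final limit for any discovery algorithm. We ask whether it is.

Consider the graph
$$\mathcal D_1=\{Z\to H\to C\to X,\ \ Z\leftrightarrow H\leftrightarrow X,\ \ Z\to X\},$$
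and let $\mathcal D_2$ have $Z\leftrightarrow X$ in place of $Z\to X$. We run two experiments, one on $H$ and one on $Z$. The first cannot distinguish causation from confounding between $Z$ and $X$. In the second, the path $Z\to H\leftrightarrow X$ keeps $Z$ and $X$ dependent in both graphs. The two graphs are in fact equivalent. Now compute
$$\varphi(x\mid z,c)=\sum_h P_Z(h\mid z)\,P_Z(x\mid z,h,c).$$
Under $\mathcal D_2$, this does not depend on $z$. Under $\mathcal D_1$, it equals $P_H(x\mid z,c)$, which must depend on $z$ by h-faithfulness. So no faithful data can come from both graphs.

Functionals such as $\varphi$ are well known to carry information beyond conditional independence. Using them normally requires generic parameters, or an extra faithfulness assumption on the functional. In the example, faithfulness in one experiment supplies that assumption for the other. Our contributions are as follows:

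- We show that a single equivalence class on $n$ variables can contain $2^{\Omega(n^2)}$ graphs, no two of which generate a common positive faithful tuple.
- For every target family that does not contain its union, we construct graphs in which all but $O(n^{3/2})$ pairs are joined by edges that the essential graph leaves unoriented and the data always orient. This holds against all competing graphs and needs no parametric assumption.
- We give conditions under which no algorithm can be guaranteed to improve on the essential graph. They yield an exact dichotomy for subset-closed families and for single-variable families, and they separate hard from soft interventions.

**Outline of the paper:** Section 2 gives background. Section 3 defines what the data guarantee. Section 4 introduces our construction, and Section 5 uses it to go beyond the equivalence class. Section 6 gives the converse, and Section 7 concludes. Proofs are in the Appendix.

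## 2 Background and Related Works

**Causal models:** A causal graph $\mathcal D$ is an acyclic directed mixed graph on the observed variables $\mathbf V$. In a *model* of $\mathcal D$, each variable is a function of its parents, a private noise, and one latent variable for each bidirected edge at it. Noises and latents are mutually independent. Variables take values in finite sets or Euclidean spaces.

The experiment with target $\mathbf I$ assigns independent uniform or standard normal values to the variables in $\mathbf I$. Its distribution is $P_{\mathbf I}$. Its graph $\mathcal D_{\overline{\mathbf I}}$ is obtained by deleting every edge with an arrowhead in $\mathbf I$. Variables outside $\mathbf I$ are *free*. A tuple $(P_{\mathbf I})_{\mathbf I\in\mathcal I}$ is *positive* if every $P_{\mathbf I}$ has a strictly positive density. For continuous variables, sums are integrals and identities hold almost everywhere.

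**Ancestral graphs:** A *collider path* is a path whose interior vertices are all colliders. A single edge counts as one. It is *inducing* if every interior vertex is an ancestor of an endpoint. The maximal ancestral graph $\mathrm{MAG}(\mathcal D)$ joins the endpoints of inducing paths. It has a tail at an endpoint if that endpoint is an ancestor of the other, and an arrowhead otherwise. We use four standard facts (Verma and Pearl, 1990; Pearl, 1995; Richardson and Spirtes, 2002; Richardson, 2003).

- **(F1)** $A$ and $B$ are m-connected given $\mathbf W$ if and only if some walk between them has its non-colliders outside $\mathbf W$ and its colliders in $\mathrm{An}(\mathbf W\cup\{A,B\})$. Such a walk stays in this ancestral set.
- **(F2)** Two vertices are m-connected given every set if and only if an inducing path joins them. A graph and its MAG have the same m-separations.
- **(F3)** DAGs with the same skeleton and unshielded colliders have the same separations.
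- **(F4)** Suppose $Z$ has no parents, and no path starting with a bidirected edge at $Z$ m-connects $Z$ to $Y$ given $\mathbf W$. Then $P_\emptyset(y\mid z,\mathbf w)=P_Z(y\mid z,\mathbf w)$. This is Rule 2 of do-calculus.

**Related works:** Interventional equivalence was characterized without latents by Hauser and Bühlmann (2012), and for soft interventions with latents by Kocaoglu et al. (2019). ZEK is the closest work to ours.

Constraints beyond conditional independence go back to Robins (1986) and Verma and Pearl (1990). Shpitser et al. (2009) use them to test edges under a strengthened faithfulness assumption, and Richardson et al. (2023) give their general theory. Ansanelli et al. (2024) ask when two graphs generate the same *set* of distributions. Different sets may still overlap in faithful distributions, so that question does not settle ours. Mazaheri et al. (2026) use hard interventions to weaken faithfulness, whereas we keep the assumption fixed and strengthen the conclusion.

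Our construction borrows the front-door formula (Pearl, 1995) and the propagation of orientations by the first rule of Meek (1995). Theorem 6.1 extends the Gaussian parametrization of Richardson and Spirtes (2002, Section 8) from one distribution to several.

**Notations:** $\mathcal I$ is the family of targets and $\mathbf T=\bigcup_{\mathbf I\in\mathcal I}\mathbf I$. A vertex is its own ancestor. A *district* is a component of the bidirected edges, and *siblings* are vertices joined by such an edge. We write $A\ {*\!\!\to}\ B$ for an edge with an arrowhead at $B$.

## 3 Do-Constraints and Guaranteed Marks

We first restate the constraints of ZEK (Definition 4.1 and Proposition 4.4). As in their algorithm, dependence on an assigned value can be tested.

**Definition 3.1 (Tests).** There are two kinds of test.

1. *Independence:* $\mathbf Y\perp\mathbf Y'\mid\mathbf W$ in $P_{\mathbf I}$, where $\mathbf I\subseteq\mathbf Y\cup\mathbf Y'\cup\mathbf W$. The graph $\mathcal D$ *implies* it if the corresponding m-separation holds in $\mathcal D_{\overline{\mathbf I}}$.
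2. *Invariance:* $P_{\mathbf I}(\mathbf y\mid\mathbf w,\mathbf i)=P_{\mathbf J}(\mathbf y\mid\mathbf w,\mathbf j)$ for all values, where $\mathbf Y$ is disjoint from $\mathbf W\cup\mathbf I\cup\mathbf J$. Add to $\mathcal D_{\overline{\mathbf I}}$ a root $F$ with children $\mathbf J\setminus\mathbf I$. The graph $\mathcal D$ *implies* the test if $F\perp\mathbf Y\mid\mathbf W\cup\mathbf I$ there, and the same holds with $\mathbf I$ and $\mathbf J$ exchanged.

A tuple is *h-faithful* to $\mathcal D$ if it satisfies exactly the tests that $\mathcal D$ implies. Two graphs are *equivalent* if they imply the same tests.

**Lemma 3.2.** *For every $\mathcal D$ and $\mathcal I$, the linear Gaussian models of $\mathcal D$ with intercepts are h-faithful outside a proper algebraic set of parameters.*

So positive h-faithful tuples always exist. It also follows that our equivalence is the $\mathcal I$-Markov equivalence of ZEK (Definition 4.2).

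**Definition 3.3 (Guaranteed marks).** A graph is *compatible* with a tuple if one of its models generates the tuple and the tuple is h-faithful to it. An edge mark of $\mathrm{MAG}(\mathcal D_{\overline{\mathbf I}})$ is

- *invariant* if all graphs equivalent to $\mathcal D$ share it;
- *guaranteed* if, for every positive h-faithful tuple generated by $\mathcal D$, all compatible graphs share it.

The family $\mathcal I$ is *tight* if every guaranteed mark is invariant, for every graph whose vertex set contains $\mathbf T$.

The essential graph displays the invariant marks and puts circles elsewhere. The guaranteed marks are the true limit. A learner that outputs the marks shared by all compatible graphs is sound and always finds them, and no sound learner always finds more. Compatible graphs are equivalent, so invariant marks are guaranteed.

## 4 Masked Graphs

Our construction hides an experiment from the tests while keeping its distribution computable.

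**Definition 4.1 (Masked graph).** Let $G$ be a graph on $\mathbf Z\cup\mathbf X$ with no edges within $\mathbf Z$ and no directed edges into $\mathbf Z$. Take new vertices $\mathbf H=\{H\}\cup\mathbf H'$, $C$ and $\mathbf E$, and put $\mathbf C=\{C\}\cup\mathbf H'$.

- $G^+$ is $G$ together with a directed edge from each vertex of $\mathbf C$ to each vertex of $\mathbf X$.
- $\widehat G$ is $G^+$ together with $H\to C$ and the edges
$$Z\to H^*,\qquad Z\leftrightarrow H^*,\qquad H^*\leftrightarrow X\qquad(Z\in\mathbf Z,\ H^*\in\mathbf H,\ X\in\mathbf X).$$

The vertices of $\mathbf E$ are isolated. A family is *admissible* if its targets lie in $\mathbf H\cup\mathbf Z\cup\mathbf E$ and every target containing $\mathbf H$ is disjoint from $\mathbf Z$.

The graphs in the Introduction have this form, with $\mathbf H'=\mathbf E=\emptyset$. The tests see only the observational structure of $G$, even when variables in $\mathbf Z$ are intervened on.

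**Proposition 4.2.** *Let $\mathcal I$ be admissible. If $G_1^+$ and $G_2^+$ have the same m-separations, then $\widehat G_1$ and $\widehat G_2$ are equivalent.*

The data see more. Suppose $\mathbf I,\mathbf J\in\mathcal I$ satisfy $\mathbf H\subseteq\mathbf I$ and $\mathbf J\setminus\mathbf E=\mathbf H'\cup\{Z\}$ for some $Z\in\mathbf Z$. For each value $\mathbf c=(c,\mathbf h')$, define
$$Q_\emptyset(\mathbf z,\mathbf x)=P_{\mathbf I}(\mathbf z,\mathbf x\mid\mathbf c),\qquad Q_Z(\mathbf z,\mathbf x)=\sum_h\frac{P_{\mathbf J}(\mathbf z,\mathbf x,h,c\mid\mathbf h')}{P_{\mathbf J}(c\mid h)}.\tag{1}$$

**Proposition 4.3.** *In this setting, let $\mathcal D'$ be any graph equivalent to $\widehat G$, and let $G'$ be its induced subgraph on $\mathbf Z\cup\mathbf X$.*

1. *$G'$ has the same m-separations as $G$, and $Z$ has no parent in $\mathbf X$.*
2. *Suppose a model of $\mathcal D'$ generates a positive tuple. Then, for almost every $\mathbf c$, some model of $G'$ has observational distribution $Q_\emptyset$ and has distribution $Q_Z$ under the experiment on $Z$.*

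Nothing is assumed about the faithfulness of $Q_Z$.

## 5 Learning Beyond the Equivalence Class

We first measure how much information the tests can miss.

**Theorem 5.1.** *For all $p,q\ge1$, there are $2^{pq}$ graphs on $p+q+2$ variables and a family of $p+1$ single-variable targets such that:*

1. *the graphs are all equivalent and have a common topological order;*
2. *no two of them are compatible with the same positive tuple.*

*This remains true if the observational distribution is added.*

There are only $2^{O(n^2)}$ graphs on $n$ variables, so the exponent has the largest possible order. However, Theorem 5.1 compares its graphs only with one another. Our main result rules out every competing graph, and it concerns the direction of causation.

**Theorem 5.2.** *Let $\mathcal I$ be any family with $\mathbf T\notin\mathcal I$, and let $n\ge16$. There is a graph $\mathcal D$ on $|\mathbf T|+n+1$ variables with at least $\binom n2-3n^{3/2}$ edges $B\to B'$ that have both of the following properties.*

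1. *Some equivalent graph contains $B\leftarrow B'$. So the edge has two circle marks in the essential graph of every experiment.*
2. *For every positive h-faithful tuple generated by $\mathcal D$, every compatible graph $\mathcal D'$ has $B\to B'$ in $\mathrm{MAG}(\mathcal D'_{\overline{\mathbf I}})$ for all $\mathbf I\in\mathcal I$. Moreover, $\mathcal D'$ has no edge $B\leftrightarrow B'$.*

For a fixed family, the guaranteed marks that the essential graph misses are thus a $1-O(n^{-1/2})$ fraction of all the marks that a graph of this size can have. Two single-variable experiments suffice, with or without observational data.

The proof has two stages. First, two comparisons between $Q_\emptyset$ and $Q_Z$, whose outcomes are forced by h-faithfulness, show that three particular vertices receive no arrowhead from the rest of $G'$. This fact then propagates along a chain of cliques.

## 6 When the Equivalence Class Is the Limit

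The gap disappears if the family contains enough large experiments.

**Theorem 6.1.** *Suppose that*
$$\mathbf T\setminus\{u,v\}\in\mathcal I\quad\text{whenever some experiment leaves both $u$ and $v$ free,}\tag{$*$}$$
*where $u=v$ is allowed. Then every graph $\mathcal D$ generates a positive h-faithful tuple with the following property. For each $\mathcal D'$ equivalent to $\mathcal D$, some compatible graph has the same MAG as $\mathcal D'$ in every experiment. In particular, $\mathcal I$ is tight.*

Condition $(*)$ holds for a single experiment, so two experiments are necessary in Theorem 5.2. It also holds for $\mathcal I=2^{\mathbf T}$. Combining the two theorems gives a dichotomy.

**Corollary 6.2.** *Let $\mathcal I$ be closed under subsets, or let all its targets have size at most one. Then $\mathcal I$ is tight if and only if $\mathbf T\in\mathcal I$. When it is not tight, the gap is as large as in Theorem 5.2.*

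For example, the family of all experiments on at most $s$ out of $t$ manipulable variables, with $s\ge1$, is tight exactly when $s\ge t$.

ZEK ask for formal senses in which hard interventions are more informative than soft ones. We obtain one. A soft intervention changes the mechanism of its target but keeps its observed and latent parents. Its tests are read from the unmutilated graph, with $F$ pointing to $\mathbf I\,\Delta\,\mathbf J$ for invariances (Kocaoglu et al., 2019). Definition 3.3 carries over to this setting.

**Proposition 6.3.** *Every family consisting of the observational distribution and single-variable soft interventions is tight.*

Thus, on the same targets $\{\emptyset,\{H\},\{Z\}\}$, the essential graph contains everything that soft interventions guarantee. It can miss almost everything that hard interventions guarantee.

## 7 Conclusion

A complete set of orientation rules for the class of ZEK would reach the limit of learning when $(*)$ holds. When the union of the targets is not a target, it can miss almost all of the guaranteed marks, because an identity can carry faithfulness from one experiment into another that was never run.

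**Limitations:** Our results concern exact distributions, and the gap theorems use positivity. We do not classify the families that contain their union but violate $(*)$, such as $\{\emptyset,\{H,Z\}\}$. We also do not give an algorithm that computes the guaranteed marks of an arbitrary graph.

## Appendix A: Proofs

### A.1 Proof for Lemma 3.2

Implied tests hold by do-calculus (ZEK, Proposition 3.2). Each test is a system of rational equations in the parameters. So it suffices to violate each non-implied test at one parameter value.

We use the fact that, in a generic linear Gaussian model of a DAG, d-connected variables are conditionally dependent (Spirtes et al., 2000, Theorem 3.2). Applied to $\mathcal D_{\overline{\mathbf I}}$ with its latents made explicit, this handles independence tests.

For an invariance test, suppose $F$ is m-connected to $\mathbf Y$ given $\mathbf W\cup\mathbf I$. Treat $F$ as a Gaussian root. For suitable parameters, the conditional mean of $\mathbf Y$ given $\mathbf W,\mathbf I,F$ depends on $F$. Two values of $F$ then give two models that differ only in the intercepts of $\mathbf J\setminus\mathbf I$. They have the same $P_{\mathbf J}$ but different $P_{\mathbf I}(\mathbf y\mid\mathbf w,\mathbf i)$, so one of them violates the test. ∎

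### A.2 Proof for Proposition 4.2

Let $\Gamma$ be $\widehat G_{\overline{\mathbf I}}$, possibly with $F$ attached. Vertices of $\mathbf E$ have no neighbor other than $F$, so we ignore them. No directed edge leaves $\mathbf X$. By (F1), a separation statement that mentions no vertex of $\mathbf X$ is therefore decided in $\Gamma-\mathbf X$, which does not depend on $G$.

**Case 1: some $H^*\in\mathbf H$ is free.** We show that $\Gamma$ has the same separations as its subgraph $\Gamma_0$ without the edges of $G$.

Let $A,B$ be m-connected given $\mathbf W$ in $\Gamma$, and suppose $\mathbf W\cup\{A,B\}$ meets $\mathbf X$. In $\Gamma_0$, every vertex of $\mathbf Z\cup\mathbf H\cup\{C\}$ is an ancestor of every vertex of $\mathbf X$, so it is permitted as a collider in (F1). Take a connecting path. If it avoids $\mathbf X$, it satisfies (F1) in $\Gamma_0$. If $A,B\in\mathbf X$, use $A\leftrightarrow H^*\leftrightarrow B$.

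Otherwise, let $X^*$ be the endpoint in $\mathbf X$ if there is one, and a vertex of $\mathbf W\cap\mathbf X$ if not. Keep the parts of the path before its first and after its last visit to $\mathbf X$, and redirect them to $X^*$:

- an edge from $\mathbf H\cup\{C\}$ into $\mathbf X$ has a copy ending at $X^*$;
- an edge $Z\to X$ is replaced by $Z\to H^*\leftrightarrow X^*$;
- an edge $Z\leftrightarrow X$ is replaced by $Z\leftrightarrow H^*\leftrightarrow X^*$.

Marks on the retained parts are unchanged, and $X^*$ is an endpoint or a collider in $\mathbf W$. The new walk satisfies (F1) in $\Gamma_0$.

**Case 2: $\mathbf H\subseteq\mathbf I$.** Now $\widehat G_{\overline{\mathbf I}}$ is $G^+$ with an extra root $H$ whose only neighbor is $C$. Its separations are determined by those of $G^+$.

It remains to consider an invariance test between such an $\mathbf I$ and some $\mathbf J$. If $\mathbf J\cap\mathbf Z=\emptyset$, the condition in $\widehat G_{\overline{\mathbf I}}$ holds because $F$ has no child outside $\mathbf E$. The other condition is of the same kind or falls under Case 1.

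If $\mathbf J$ meets $\mathbf Z$, admissibility gives $H^*\in\mathbf H\setminus\mathbf J$, so $F\to H^*$ in the graph for $\mathbf J$. We may assume that $\mathbf Y\cup\mathbf W$ contains some $X\in\mathbf X$, and we take $X\in\mathbf Y$ if possible. Since $\mathbf Y\subseteq\mathbf X\cup\{C\}\cup\mathbf Z$, one of the paths
$$F\to H^*\leftrightarrow X,\qquad F\to H^*\leftrightarrow X\leftarrow C,\qquad F\to H^*\leftarrow Z'\quad(Z'\in\mathbf Z)$$
connects $F$ to $\mathbf Y$ by (F1). So the test is not implied, whatever $G$ is. ∎

### A.3 Proof for Proposition 4.3

The tests show that each vertex of $\mathbf E$ is isolated in $\mathcal D'_{\overline{\mathbf I}}$ and in $\mathcal D'_{\overline{\mathbf J}}$, so we drop $\mathbf E$.

In experiment $\mathbf I$, the root $H$ is m-connected to $C$. It is separated from every other vertex $v$ given $C$ and the remaining targets. Hence its only edge in $\mathcal D'_{\overline{\mathbf I}}$ is $H\to C$. There is no other edge $v\ {*\!\!\to}\ C$ there, since it would open $H\to C\ {\leftarrow\!\!*}\ v$.

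The graph $\widehat G$ implies that the distribution of $C$ given $H$ is invariant between $\mathbf I$ and $\mathbf J$. An edge $H\leftrightarrow C$ would open $F\to H\leftrightarrow C$, so $\mathcal D'$ has no such edge. Thus, in both experiments, $C$ has the single parent $H$ and no siblings, and $H$ has the single child $C$.

It follows that separation given $\mathbf W$ in $G'$ is separation given $\mathbf W\cup\mathbf I\cup\{C\}$ in $\mathcal D'_{\overline{\mathbf I}}$. The same holds for $G$ and $\widehat G$, so $G'$ and $G$ have the same m-separations.

In experiment $\mathbf J$, the root $Z$ is m-connected to each $X\in\mathbf X$ given the other targets, which are also roots. Such a connecting path must be directed. So $Z$ is an ancestor of all of $\mathbf X$ in $\mathcal D'$, and by acyclicity it has no parent there.

For part 2, fix $\mathbf C=\mathbf c$ in the equations of $\mathbf Z\cup\mathbf X$. This gives a model of $G'$, in which latents shared with $\mathbf H$ act as private noise. In experiment $\mathbf I$, the variables $\mathbf C$ are independent of the noises of this model, so $Q_\emptyset$ is its observational distribution. In experiment $\mathbf J$, the mechanism of the unconfounded variable $C$ is $P_{\mathbf J}(c\mid h)$. Dividing by it gives the distribution under the further intervention $C=c$. Summing out $h$ then gives the distribution of the model of $G'$ under the experiment on $Z$. ∎

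### A.4 Proof for Theorem 5.1

Take $|\mathbf Z|=p$, $|\mathbf X|=q$ and $\mathbf H'=\mathbf E=\emptyset$. The targets are $\{H\}$, every $\{Z\}$ with $Z\in\mathbf Z$, and optionally $\emptyset$.

For $\Lambda\subseteq\mathbf Z\times\mathbf X$, let $G_\Lambda$ contain $Z\to X$ if $(Z,X)\in\Lambda$ and $Z\leftrightarrow X$ otherwise. Join all pairs in $\mathbf X$ by bidirected edges. The non-adjacent pairs of $G_\Lambda^+$ are those within $\mathbf Z\cup\{C\}$, and such a pair is separated exactly when the conditioning set avoids $\mathbf X$. By Proposition 4.2, all the graphs $\widehat G_\Lambda$ are equivalent. They share the order $\mathbf Z,H,C,\mathbf X$.

Let $\widehat G_\Lambda$ be compatible with a positive tuple, and apply Proposition 4.3.

- If $(Z,X)\notin\Lambda$, then $Z$ is not an ancestor of $X$ in $G_\Lambda$, so $Q_Z(x\mid z)$ does not depend on $z$.
- If $(Z,X)\in\Lambda$, every path from $Z$ to $X$ starting with a bidirected edge has a collider at its second vertex. By (F4), $Q_Z(x\mid z)=Q_\emptyset(x\mid z)$. By h-faithfulness in $P_H$, this depends on $z$ for a non-null set of values $c$.

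So the tuple determines $\Lambda$. ∎

### A.5 Proof for Theorem 5.2

**The graph.** No target contains $\mathbf T$. Let $\mathbf K$ be a minimal subset of $\mathbf T$ contained in no target. Then $|\mathbf K|\ge2$. Choose distinct $Z,H\in\mathbf K$ and put
$$\mathbf Z=\{Z\},\qquad\mathbf H=\mathbf K\setminus\{Z\},\qquad\mathbf E=\mathbf T\setminus\mathbf K.$$
The family is admissible. By minimality, it contains targets $\mathbf I\supseteq\mathbf K\setminus\{Z\}$ and $\mathbf J\supseteq\mathbf K\setminus\{H\}$, as required for (1).

Let $m=\lceil\sqrt n\rceil$. The set $\mathbf X$ consists of $S,U_0,U_1,\dots,U_m$ and a set $\mathbf B$ of $n-m-2$ vertices. Split $\mathbf B$ into nonempty blocks $\mathbf B_1,\dots,\mathbf B_m$ of size at most $m$. The graph $G$ has the following edges:

- $U_0\to S$, and $U_i\to U_j$ for $0\le i<j\le m$;
- $U_j\to B$ for $B\in\mathbf B_i$ and $1\le i\le j$;
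- a complete DAG on $\mathbf B$ that respects the order of the blocks;
- $Z\leftrightarrow U_0$, $Z\leftrightarrow S$, and $Z\to X$ for every other $X\in\mathbf X$.

Set $\mathcal D=\widehat G$. The edges in the theorem are those between different blocks. At most $(m+2)n+n(m-1)/2\le3n^{3/2}$ pairs in $\mathbf X$ are not of this kind.

**Part 1.** Orient the skeleton of $G[\mathbf X]$ by taking $\mathbf B$ in any order, followed by $U_m,\dots,U_0,S$. Add $Z\to X$ for all $X\in\mathbf X$, and call the result $G_1$. In both $G[\mathbf X]$ and $G_1[\mathbf X]$, the parents of every vertex are pairwise adjacent. By (F3), these DAGs have the same separations.

Now compare $G^+$ with $G_1^+$. In both, two vertices of $\mathbf C\cup\{Z\}$ are separated exactly when the conditioning set avoids $\mathbf X$. In both, two non-adjacent vertices of $\mathbf X$ are connected unless the conditioning set contains $\mathbf C\cup\{Z\}$.

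When it does, an open path can leave $\mathbf X$ only through $U_0\leftrightarrow Z\leftrightarrow S$ in $G^+$. On such a path $S$ is an endpoint and $U_0$ is a non-collider, so this segment can be replaced by $U_0\to S$. Separation is therefore decided in the two DAGs on $\mathbf X$. By Proposition 4.2, $\widehat G_1$ is equivalent to $\mathcal D$. The order on $\mathbf B$ was arbitrary and no vertex of $\mathbf B$ is a target, so part 1 follows.

**Part 2.** Fix a positive h-faithful tuple generated by $\mathcal D$ and a compatible graph $\mathcal D'$. Let $G'$ be as in Proposition 4.3. Call a set of vertices of $G'$ *closed* if no edge from outside it has an arrowhead in it.

*Step 1: two forced inequalities.* In $G$, neither $U_0$ nor $S$ is a descendant of $Z$. Hence $Q_Z(u_0\mid z)$ and $Q_Z(s\mid z,u_0)$ do not depend on $z$. Both vertices are adjacent to $Z$. By h-faithfulness in $P_{\mathbf I}$, each of $Q_\emptyset(u_0\mid z)$ and $Q_\emptyset(s\mid z,u_0)$ depends on $z$ for a non-null set of values $\mathbf c$. Therefore
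$$Q_\emptyset(u_0\mid z)\not\equiv Q_Z(u_0\mid z),\qquad Q_\emptyset(s\mid z,u_0)\not\equiv Q_Z(s\mid z,u_0).$$
These are properties of the data. By Proposition 4.3 and (F4), $G'$ contains two paths that start with a bidirected edge at $Z$:

- $\pi_1$, which m-connects $Z$ to $U_0$ given $\emptyset$;
- $\pi_2$, which m-connects $Z$ to $S$ given $U_0$.

*Step 2: the set $\mathbf A_0=\{Z,U_0,S\}$ is closed.* Let $\mathbf R=\mathbf X\setminus\{U_0,S\}$. In $G$, and hence in $G'$,
$$S\perp\mathbf R\mid\{Z,U_0\}.\tag{2}$$
In particular, $S$ has no neighbor in $\mathbf R$. The path $\pi_2$ avoids $\mathbf R$, since its segment from a vertex of $\mathbf R$ to $S$ would contradict (2). So $\pi_2$ is $Z\leftrightarrow S$ or $Z\leftrightarrow U_0\ {\leftarrow\!\!*}\ S$. Either way, it is a collider path from $S$ into $Z$. An edge $R\ {*\!\!\to}\ Z$ with $R\in\mathbf R$ would extend it and contradict (2), so there is no such edge.

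The path $\pi_1$ has no colliders, so it is now forced to be $Z\leftrightarrow U_0$ or $Z\leftrightarrow S\to U_0$. Combining the possibilities for the two paths, $G'$ contains $S\ {*\!\!\to}\ U_0$ or $S\leftrightarrow Z\leftrightarrow U_0$. In both cases, an edge $R\ {*\!\!\to}\ U_0$ would contradict (2). Hence $\mathbf A_0$ is closed.

*Step 3: propagation.* Put $\mathbf A_1=\mathbf A_0\cup\{U_1,\dots,U_m\}$ and $\mathbf A_{j+1}=\mathbf A_j\cup\mathbf B_j$ for $1\le j\le m$. For each $0\le j\le m$, the vertex $U_j\in\mathbf A_j$ has two properties in $G$, and hence in $G'$:

- **(a)** it cannot be separated from any vertex of $\mathbf A_{j+1}\setminus\mathbf A_j$;
- **(b)** it is separated from the complement of $\mathbf A_{j+1}$ by $\mathbf A_{j+1}\setminus\{U_j\}$.

Property (a) holds by adjacency in $G$. Property (b) holds because a path can leave that complement in $G$ only through a parent of it, and all such parents lie in $\mathbf A_{j+1}\setminus\{U_j\}$.

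Suppose $\mathbf A_j$ is closed, and let $L\in\mathbf A_{j+1}\setminus\mathbf A_j$. By (a) and (F2), $G'$ has an inducing path from $U_j$ to $L$. It stays in $\mathbf A_{j+1}$, since its initial segment up to the first outside vertex would contradict (b).

Its last edge has an arrowhead at $L$. Otherwise $L$ has a child that is an ancestor of $U_j$ or of $L$. By acyclicity, $L$ would then be an ancestor of $U_j$, which is impossible because $\mathbf A_j$ is closed.

An edge into $L$ from outside $\mathbf A_{j+1}$ would now extend the path and contradict (b). So $\mathbf A_{j+1}$ is closed. By induction, all these sets are closed.

*Step 4: the marks.* Let $B\in\mathbf B_i$ and $B'\in\mathbf B_j$ with $i<j$. The closed set $\mathbf A_{i+1}$ contains $B$ but not $B'$, so there is no edge $B\leftrightarrow B'$.

By (F2), $G'$ has an inducing path from $B'$ to $B$. Its first vertex in $\mathbf A_{i+1}$ carries a tail, so it is not a collider and must be $B$. Thus $B$ has a child that is an ancestor of $B'$ or of $B$. By acyclicity, $B$ is an ancestor of $B'$.

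The directed path from $B$ to $B'$ lies in $\mathbf X$, because $Z$ has no parent in $G'$. It therefore survives in every experiment. The two vertices are adjacent in every experiment's MAG, as they are for $\mathcal D$, so that edge is $B\to B'$. ∎

### A.6 Proof for Theorem 6.1

By Lemma 3.2, we can choose an h-faithful linear Gaussian model of $\mathcal D$ whose edge coefficients and latent loadings are arbitrarily close to $0$ and whose private variances are arbitrarily close to $1$. There are finitely many equivalent graphs, so one choice will serve for all of them.

Fix an equivalent graph $\mathcal D'$. We write $X_v$ for the value of vertex $v$. For vertices that are free together in some experiment, put $\mathbf I_v=\mathbf T\setminus\{v\}$ and $\mathbf I_{uv}=\mathbf T\setminus\{u,v\}$. These are targets by $(*)$.

**The graph.** Obtain $\mathcal D''$ from $\mathcal D'$ by adding:

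- $u\to v$ whenever $\mathrm{MAG}(\mathcal D'_{\overline{\mathbf I_v}})$ contains this edge;
- $u\leftrightarrow v$ whenever $\mathcal D'_{\overline{\mathbf I_{uv}}}$ has an inducing path between $u$ and $v$ made of bidirected edges.

If a new edge survives in experiment $\mathbf I$, then $\mathbf I$ is contained in the target used to define that edge. So $\mathcal D'_{\overline{\mathbf I}}$ contains the defining inducing path and, for a directed edge, a directed path from $u$ to $v$. Ancestral relations are therefore unchanged in every experiment. Also, $\mathcal D''$ is acyclic, since every new directed edge follows a directed path of $\mathcal D'$.

The defining path has an arrowhead wherever the new edge has one. For $u\to v$, a tail at $v$ would create a directed cycle. Substituting defining paths into an inducing path of $\mathcal D''_{\overline{\mathbf I}}$ gives a walk of colliders among the ancestors of its endpoints. By (F1) and (F2), those endpoints are already joined by an inducing path in $\mathcal D'_{\overline{\mathbf I}}$.

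The same argument applies with $F$ attached. So $\mathcal D''$ has the same MAGs and implies the same tests as $\mathcal D'$. It remains to show that $\mathcal D''$ generates the tuple.

**The equations.** Let $\mathbf S_v$ consist of $\mathbf I_v$ and the ancestors of $v$ in $\mathcal D'_{\overline{\mathbf I_v}}$. Define the affine function
$$e_v=X_v-\mathbb E_{\mathbf I_v}\!\left[X_v\mid X_{\mathbf S_v\setminus\{v\}}\right].$$
A path that m-connects $u\in\mathbf S_v$ to $v$ given the rest of $\mathbf S_v$ is inducing, and it makes $u$ a parent of $v$ in $\mathcal D''$. So $e_v$ involves only $v$ and its parents in $\mathcal D''$.

Let $\varepsilon$ collect the noises and latents of the true model. Solving its equations outside $\mathbf I_v$ expresses $e_v$ as an affine function of $X_{\mathbf I_v}$ and $\varepsilon$. This expression is valid in every experiment that leaves $v$ free. Under $P_{\mathbf I_v}$, the vector $X_{\mathbf I_v}$ is independent of $\varepsilon$ and uncorrelated with $e_v$, so its coefficients vanish.

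Thus $e_v$ is one fixed function of $\varepsilon$. In particular, $\omega_{uv}=\mathrm{Cov}(e_u,e_v)$ is the same in all experiments that leave both vertices free.

**Claim.** *If $u\ne v$ are free together in some experiment and are not siblings in $\mathcal D''$, then $\omega_{uv}=0$.*

Let $\mathbf J=\mathbf I_{uv}$, and let $\mathbf S$ consist of $\mathbf J$ and the ancestors of $\{u,v\}$ in $\mathcal D'_{\overline{\mathbf J}}$. By hypothesis, $u$ and $v$ lie in different districts of this graph restricted to $\mathbf S$. "District" below refers to this restriction.

We use induction on $|\mathbf S\setminus\mathbf J|$. In cases (ii) and (iii) below, every other pair in $\mathbf S\setminus\mathbf J$ has a smaller such set, because $u$ or $v$ either ceases to be an ancestor or ceases to be free. So in those cases, all other covariances between different districts vanish.

The equations are triangular. Hence, on an ancestral set containing the target, conditioning on the variables is the same as conditioning on the assigned values and the residuals $e_w$ of the free vertices. The assigned values are independent of these residuals.

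*(i) $u$ is an ancestor of $v$ and $u\notin\mathbf T$.* Then $\mathbf J=\mathbf I_v$, and $e_u$ is a function of $X_{\mathbf S_v\setminus\{v\}}$. It is therefore uncorrelated with $e_v$.

*(ii) Neither vertex is an ancestor of the other.* Both are childless in $\mathbf S$. A path connecting them given $\mathbf S\setminus\{u,v\}$ would be bidirected, so they are independent given this set. Put $\mathbf N=\mathbf S\setminus(\mathbf J\cup\{u,v\})$. Their conditional covariance is
$$0=\omega_{uv}-\omega_{u\mathbf N}\,\omega_{\mathbf N\mathbf N}^{-1}\,\omega_{\mathbf Nv}.$$
The matrix $\omega_{\mathbf N\mathbf N}$ is block diagonal by districts, and the two vectors are supported on different districts. The last term vanishes, so $\omega_{uv}=0$.

*(iii) $u$ is an ancestor of $v$ and $u\in\mathbf T$.* Now $\mathbf I_v=\mathbf J\cup\{u\}$. A path connecting $F$ to $v$ given $\mathbf S\setminus\{v\}$ would have the form $F\to u\leftrightarrow\cdots\leftrightarrow v$ within $\mathbf S$, which is impossible. So the distribution of $v$ given $\mathbf S\setminus\{v\}$ is invariant between $\mathbf J$ and $\mathbf I_v$. Its regression residual $r$ is thus the same affine function in both experiments.

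With $\mathbf N$ as above, computing under $P_{\mathbf I_v}$ gives
$$r=e_v-\sum_{w\in\mathbf N}c_we_w,\qquad c=\omega_{\mathbf N\mathbf N}^{-1}\,\omega_{\mathbf Nv}.$$
The vector $c$ is supported on the district of $v$. Under $P_{\mathbf J}$, the residual $r$ is uncorrelated with $e_u$. Hence $\omega_{uv}=\sum_wc_w\omega_{uw}=0$. This proves the claim.

**The latents.** Complete $\omega$ with zeros for pairs that are never free together, and with unit variances for vertices that are never free. Our choice of parameters makes $\omega$ close to the identity, hence strictly diagonally dominant. Therefore
$$\omega=\sum_{u<v}|\omega_{uv}|\,(\mathbf 1_u\pm\mathbf 1_v)(\mathbf 1_u\pm\mathbf 1_v)^{\top}+\text{a positive diagonal matrix},$$
where each sign is that of $\omega_{uv}$. By the claim, this covariance is realized by independent latents on the bidirected edges of $\mathcal D''$ and private noises. The equations defining the $e_v$ then form a model of $\mathcal D''$ that generates every $P_{\mathbf I}$. ∎

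### A.7 Proof for Corollary 6.2

If $\mathbf T\notin\mathcal I$, apply Theorem 5.2. If $\mathbf T\in\mathcal I$, then $\mathcal I$ is $2^{\mathbf T}$ or consists of the single target $\mathbf T$. Both families satisfy $(*)$, so Theorem 6.1 applies. ∎

### A.8 Proof for Proposition 6.3

Take a Gaussian model as in A.6, and let the experiment on $Z$ add a constant $\delta_Z$ close to $1$ to the intercept of $Z$. Treating $F$ as a Gaussian root, as in A.1, shows that generic parameters give a faithful tuple.

For an equivalent graph $\mathcal D'$, construct $\mathcal D''$ and the residuals $e_v$ as in A.6 for the family $\{\emptyset\}$. The graph $\mathcal D''$ has the same MAG as $\mathcal D'$, also with $F$ attached.

Let $\Delta(v)$ be the district of $v$ among its ancestors in $\mathcal D'$. Let $s_{vZ}$ be the shift in the mean of $e_v$ in the experiment on $Z$. If $Z\notin\Delta(v)$, then $F$ is separated from $v$ by the other ancestors of $v$, so $s_{vZ}=0$. By our choice of parameters, $s_{ZZ}$ is close to $1$ and all other shifts are close to $0$. In topological order, define
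$$\tilde e_v=e_v-\sum_{Z\in\mathbf T\cap\Delta(v),\ Z\ne v}\frac{s_{vZ}}{s_{ZZ}}\,\tilde e_Z .$$
By induction, the experiment on $Z$ shifts only $\tilde e_Z$. Also, $\tilde e_v$ is a combination of the $e_w$ with $w\in\Delta(v)$.

Every variable other than $v$ that occurs in $\tilde e_v$ is thus an ancestor of $v$ joined to it by an inducing path, so it is a parent of $v$ in $\mathcal D''$. If $\tilde e_u$ and $\tilde e_v$ are correlated, then some vertices of $\Delta(u)$ and $\Delta(v)$ are equal or are siblings in $\mathcal D''$. This gives a bidirected inducing path between $u$ and $v$, so they are siblings in $\mathcal D''$.

The covariance matrix of the $\tilde e_v$ is close to the identity, so it is realized by latents as in A.6. We obtain a model of $\mathcal D''$ in which each experiment changes only the intercept of its target, and this model generates the tuple. Every equivalent graph is therefore matched by a compatible graph with the same MAG. ∎
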